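# Bounded work-limited job parallelism makes constrained-deadline sporadic feasibility undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global scheduling of sporadic, constrained-deadline tasks on identical processors. A job may run on several processors at once, with a work-limited speedup, and may be preempted at any real instant. We prove that feasibility is undecidable. This holds for every fixed rational work-limited speedup that increases up to some number $\kappa\ge2$ of processors and is constant beyond it, and for integer as well as real release times. With two such speedups, one of them part of the input, the numbers of tasks and processors can be fixed. It follows that no feasibility interval can be computed for these systems. Speedups that increase strictly up to the size of the platform are not covered.

## 1 Introduction

A hard real-time system must be validated before it runs, and the first question is whether its deadlines can be met at all. The workload is commonly described by independent *sporadic* tasks. A task $\tau_i$ releases jobs at unpredictable instants at least $T_i$ apart, and each job needs $C_i$ units of work within $D_i$ time units of its release. Deadlines are *implicit* if $D_i=T_i$ for every task, and *constrained* if $D_i\le T_i$. The system is *feasible* on $m$ processors if every pattern of releases admits a schedule that meets all deadlines.

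On multiprocessors, exact feasibility tests are known for sequential jobs with constrained deadlines and integer release times [4], and for parallel jobs with implicit deadlines [5]. A theory of parallel real-time tasks calls for a test that handles parallel jobs and constrained deadlines together. We show that there is none.

### 1.1 Model

We use the malleable tasks of Collette, Cucu and Goossens [5]. A job that holds $j$ processors works at rate $\gamma(j)$, and $j$ may change during its execution.

**Definition 1 (profile).** A *profile of width* $\kappa\ge1$ is a continuous function $\gamma$ on $[0,\infty)$, linear between consecutive integers and with $\gamma(0)=0$, whose slopes $\delta_j=\gamma(j)-\gamma(j-1)$ are rational and satisfy
$$1=\delta_1>\delta_2\ge\delta_3\ge\cdots,\qquad \delta_\kappa>0,\qquad \delta_j=0\ \text{ for } j>\kappa .$$

Width 1 describes sequential jobs. The speeds $(1,\,1.5,\,1.5,\ldots)$ have width 2: a second processor makes a job 50% faster, and further ones bring nothing.

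Every profile satisfies the two inequalities that define *work-limited* parallelism in [5]: $\gamma(j)/j$ decreases strictly, and the slopes do not increase. That paper also assumes $\gamma(1)<\dots<\gamma(m)$. Here the speed increases only up to the number $\kappa$ of processors that a job can use, and our proof relies on this (see Section 5.2).

### 1.2 Related research

For implicit deadlines, let $\lambda_i$ be the least real number of processors at which $\tau_i$ reaches the rate $C_i/T_i$. Collette et al. [5] proved that the system is feasible if and only if $\sum_i\lambda_i\le m$, which can be tested in linear time for fixed $m$. Their condition was later applied to energy minimization [11].

For constrained deadlines on one processor, feasibility is decidable [1] and strongly coNP-complete [7]. Baruah and Pruhs [2] listed an exact multiprocessor test among the main open problems of the field. Bonifaci and Marchetti-Spaccamela settled the sequential case with integer release times [4, Theorems 1 and 5]. There, feasibility is decidable in doubly exponential time, every infeasible system has a counterexample of at most doubly exponential length, and allowing preemptions at non-integer instants changes nothing.

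Undecidability is known for models in which a timed automaton controls the releases [9]; see also the survey [16]. Sporadic tasks have no such control structure. We are not aware of an earlier undecidability result for their feasibility on identical processors.

Some ingredients of our proof are standard. Counters have been stored as exponents in reductions for hybrid automata [12], and multiplicative weights have been used to check computations in probabilistic and discounted-sum automata [3, 6]. We also use a Sidon set in the style of Erdős and Turán [8].

### 1.3 This research

We prove that, for every fixed profile of width at least 2, the feasibility of constrained-deadline sporadic systems is undecidable (Theorem 9). As in [5], a schedule may reassign processors at any real instant. With integer release times, the sequential profile is therefore the only profile of Definition 1 that has an exact test. Undecidability persists for fixed numbers of tasks and processors when a second profile is part of the input.

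The proof uses duality. A system is infeasible exactly when processor time can be priced so that some legal set of jobs costs more than the whole platform is worth. A job with two different slopes can trade one time slot for another at no gain or loss exactly when their prices are in a fixed ratio. Overlapping jobs can thus multiply prices and compare them, and the logarithm of a price ratio can serve as a counter.

Two difficulties remain. First, prices may violate the intended equations slightly. We make the only available gain proportional to the smallest price in the computation, so that no useful violation pays. Second, sporadic tasks may release their jobs in any order. We use their periods to ensure that a job of the simulation matters only when it is placed as intended.

### 1.4 Organization

Section 2 gives the definitions and the dual description of feasibility. Section 3 shows how prices simulate a counter machine. Section 4 realizes this simulation with sporadic tasks and proves the main results. Section 5 discusses approximate tests and open questions.

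## 2 Definitions and assumptions

A task has positive integer parameters $(C,D,T)$ with $D\le T$. Unless stated otherwise, all tasks have the same profile $\gamma$, of width $\kappa\ge2$. We write $\delta=\delta_\kappa$, so that $0<\delta<1$. We assume $C\le\gamma(\kappa)D$, since otherwise a single job cannot be completed.

A *scenario* gives each task a set of nonnegative release times, any two of them at least $T$ apart. A job released at $r$ has the *window* $[r,r+D)$. A *schedule* of a scenario gives each job an integer number $x(t)$ of processors, where $x$ is a step function on its window. It must satisfy $\int\gamma(x(t))\,dt\ge C$ for each job and use at most $m$ processors at any time. The system is *feasible* if every scenario has a schedule. Release times are real unless we restrict them to integers.

### 2.1 Allocations and prices

An *allocation* for a job is a step function $x$ from its window to the real interval $[0,\kappa]$, with $\int\gamma(x)\ge C$.

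A scenario has a schedule if and only if its jobs have allocations whose sum never exceeds $m$. In one direction, truncate a schedule at $\kappa$. In the other, apply the wrap-around rule [14, 5] on each interval where all allocations are constant. A job with allocation $x$ then holds $\lfloor x\rfloor$ or $\lceil x\rceil$ processors, and $x$ on average, so its average rate is $\gamma(x)$.

A *price* is a nonnegative step function $p$ with bounded support. The *cost* $\operatorname{cost}_p(j)$ of a job $j$ is the infimum of $\int px$ over its allocations. The *excess* of a finite scenario is
$$\sum_j\operatorname{cost}_p(j)-m\int p .$$

**Lemma 2.**

(a) A finite scenario that has positive excess for some price has no schedule.

(b) If a system is infeasible, then some finite scenario has positive excess for some price. The scenario can be chosen so that identical tasks have identical release times.

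*Proof.* (a) Allocations with sum at most $m$ have total cost at most $m\int p$.

(b) Take a scenario without a schedule, and cut time at all releases and deadlines. Let $K_j$ be the set of allocations of job $j$ that are constant on the resulting intervals. It is nonempty, compact and convex. By compactness of $\prod_jK_j$, there is a finite set $F$ of jobs such that $\sum_{j\in F}K_j$ is disjoint from $\{z:z\le m\}$.

A strictly separating linear form is bounded above on the latter set, so its coefficients are nonnegative. It gives a price $p$, constant on each interval, with
$$\sum_{j\in F}\ \min_{x\in K_j}\int px>m\int p .$$
Averaging an allocation over each interval preserves its cost and, by concavity, does not decrease its work. These minima are therefore the costs of the jobs.

Finally, in each group of identical tasks, give every task the release times of one whose jobs have the largest total cost. This does not decrease the excess. ∎

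**Lemma 3.** Let $x$ be an allocation with $\int\gamma(x)=C$. Suppose that there is $\theta>0$ such that, at each time of the window, one of the following holds:

- $x=0$ and $p\ge\theta$;
- $x\in[0,1]$ and $p=\theta$;
- $x\in[\kappa-1,\kappa]$ and $p=\delta\theta$;
- $x=\kappa$ and $p\le\delta\theta$.

Then the cost of the job is $\int px$.

*Proof.* In each case $x(t)$ minimizes $p(t)y-\theta\gamma(y)$ over $y\in[0,\kappa]$. Hence every allocation $\tilde x$ satisfies $\int p\tilde x-\int px\ge\theta\left(\int\gamma(\tilde x)-C\right)\ge0$. ∎

For example, take the speeds $(1,1.5,1.5,\ldots)$ and a job with $C=7$ and $D=8$. Let the two halves of its window have positive prices $p_1$ and $p_2$. The allocation equal to $1/2$ on the first half and $3/2$ on the second performs $2+5$ units of work. It is a cheapest allocation exactly when $p_2=p_1/2$.

### 2.2 Two-counter machines

A *machine* has finitely many states, including a start state $s_0$ and a different final state $s_f$, and finitely many instructions $(s,\mathrm{op},s')$. The operation is $\mathrm{inc}_h$, $\mathrm{dec}_h$ or $\mathrm{zero}_h$, with $h\in\{1,2\}$. The first two add $1$ and $-1$ to counter $h$, which must remain nonnegative. The third changes nothing and is allowed only when counter $h$ is zero.

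The machine *halts* if $s_f$ can be reached from $s_0$ with both counters initially zero. This property is undecidable. Moreover, there is a single machine for which it is undecidable, given $c$, whether it halts from the counters $(c,0)$ [15].

We may assume that no instruction enters $s_0$, that none leaves $s_f$, and that every state other than $s_0$ is entered by some instruction.

## 3 Counting with prices

This section ignores time. The counters $(c_1,c_2)$ are represented by a vector $q$ of four prices with
$$q_2=\delta^{c_1+1}q_1,\qquad q_4=\delta^{c_2+1}q_3 .$$
Multiplying $q_{2h}$ by $\delta$ increments counter $h$, and multiplying $q_{2h-1}$ by $\delta$ decrements it.

### 3.1 Rules

A *rule* relates two vectors $q,q'\in\mathbb R_+^4$. It consists of an equation and a *pattern* $(x,y)\in[0,\kappa]^4\times[0,\kappa]^4$. The pattern is the intended allocation of a job on eight unit slots with prices $q$ and $q'$.

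For $1\le w\le4$, let $e_w(\xi)$ be the vector with entries $0$ before position $w$, $\xi$ at position $w$, and $\kappa$ after it. Let $z_1=(\frac12,\kappa-\frac12,\kappa,\kappa)$ and $z_2=(0,0,\frac12,\kappa-\frac12)$. We use three kinds of rules.

| Rule | Equation | $x$ | $y$ |
|---|---|---|---|
| $\mathrm{keep}_w$ | $q'_w=q_w$ | $e_w(\frac12)$ | $e_w(\frac12)$ |
| $\mathrm{shrink}_w$ | $q'_w=\delta q_w$ | $e_w(\frac12)$ | $e_w(\kappa-\frac12)$ |
| $\mathrm{test}_h$ | $q_{2h}=\delta q_{2h-1}$ | $z_h$ | $z_h$ |

Every vector in this table is nondecreasing and has fourth entry at least $\frac12$.

Let $\operatorname{work}(x,y)=\sum_w(\gamma(x_w)+\gamma(y_w))$. The *cost* of a rule at $(q,q')$ is the minimum of $\langle\tilde x,q\rangle+\langle\tilde y,q'\rangle$ over all $\tilde x,\tilde y\in[0,\kappa]^4$ with the same work as its pattern. Its *regret* is $\langle x,q\rangle+\langle y,q'\rangle$ minus its cost, and is nonnegative.

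**Lemma 4.** The two sides of the equation of a rule differ by at most twice its regret. For $\mathrm{keep}_w$ with $w<4$, the quantity $q_{w+1}-\delta q_w$ is also at most twice the regret.

*Proof.* Each of the following changes preserves the work.

For $\mathrm{keep}_w$, replace $(x_w,y_w)$ by $(0,1)$ or $(1,0)$. One of these saves $|q_w-q'_w|/2$.

For $\mathrm{shrink}_w$, change $y_w$ by $\mp\frac12$ and $x_w$ by $\pm\frac\delta2$. This saves $\pm(q'_w-\delta q_w)/2$. For $\mathrm{test}_h$, do the same with $x_{2h}$ and $x_{2h-1}$.

For the last claim, lower $x_{w+1}$ by $\frac12$ and raise $x_w$ by $\frac\delta2$. ∎

### 3.2 The control graph

Fix an integer $R\ge32\kappa/(1-\delta)$ that is a multiple of $2\kappa$. Given a machine, we define a directed graph $G$. It has a node $\alpha$, two nodes $s^-,s^+$ for each state $s$, and two nodes $I^-,I^+$ for each instruction $I$. Put $\omega=s_f^+$.

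Each edge $e$ has a weight $R_e$ and a list of rules, in which $q$ and $x$ refer to the tail, and $q'$ and $y$ to the head. The *plain* list is $\mathrm{keep}_1,\dots,\mathrm{keep}_4$. The edges are as follows.

- The edge $\alpha\to s_0^-$ has weight $R$ and the plain list together with $\mathrm{test}_1$ and $\mathrm{test}_2$.
- For each state $s$, the edge $s^-\to s^+$ has weight $2R$ and the plain list.
- For each instruction $I=(s,\mathrm{op},s')$, the edges $s^+\to I^-$ and $I^+\to s'^-$ have weight $R$ and the plain list.
- The edge $I^-\to I^+$ has weight $R$ and the plain list with one change. For $\mathrm{inc}_h$, replace $\mathrm{keep}_{2h}$ by $\mathrm{shrink}_{2h}$. For $\mathrm{dec}_h$, replace $\mathrm{keep}_{2h-1}$ by $\mathrm{shrink}_{2h-1}$. For $\mathrm{zero}_h$, add $\mathrm{test}_h$.

Two nodes are joined by at most one edge, in either direction. Directed cycles have length at least four, and $\alpha$ is the only node without an entering edge.

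For a node $v$, let $\operatorname{in}(v)$ be the sum of $R_ey$ over the rules of an edge $e$ entering $v$. Let $\operatorname{out}(v)$ be the sum of $R_ex$ over the rules of an edge $e$ leaving $v$. Each is zero if there is no such edge. Neither depends on the choice of $e$, because several edges enter or leave the same node only when all of them are plain and of weight $R$. In addition,
$$\begin{aligned}&\operatorname{out}(v)=2\operatorname{in}(v)&&\text{if several edges enter }v,\\ &\operatorname{in}(v)=2\operatorname{out}(v)&&\text{if several edges leave }v.\end{aligned}\tag{1}$$

The *capacity* of a node is
$$\operatorname{cap}(v)=\operatorname{in}(v)+\operatorname{out}(v)\quad(v\ne\omega),\qquad \operatorname{cap}(\omega)=\operatorname{in}(\omega)-(0,0,0,\kappa).$$
Each capacity is a nondecreasing vector of nonnegative multiples of $\kappa$. For $\omega$, note that the last two entries of $\operatorname{in}(\omega)$ differ by $2R\kappa$.

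### 3.3 Diagrams

**Definition 5 (diagram).** A *diagram* consists of finitely many *cells* and *links*.

Each cell $u$ has a node of $G$ as its *type*, and a vector $q(u)$ with $q_1(u)\ge\dots\ge q_4(u)\ge0$. There is a symmetric relation under which each cell has at most two *neighbours*.

A link consists of an edge $e=(v,v')$, a rule of $e$, and two neighbouring cells $u,u'$ of types $v,v'$. For each edge and each of its rules, a cell belongs to at most one link. The cost and regret of a link are those of its rule at $(q(u),q(u'))$.

The *value* of the diagram is
$$\sum_{\text{links}}R_e\cdot\text{cost}\;-\;\sum_{\text{cells }u}\langle\operatorname{cap}(\operatorname{type}u),q(u)\rangle .$$

**Theorem 6.** If some diagram has positive value, then the machine halts.

*Proof.* We first write the value as a gain minus nonnegative losses. We then find a walk from $\alpha$ to $\omega$ with small loss, and show that it is a computation.

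*Gain and losses.* Let $u$ be a cell of type $v$. Its *load* is the sum, over the links containing it, of $R_ex$ if $u$ is at the tail and $R_ey$ if it is at the head. Its *deficit* $\operatorname{def}(u)$ is $\operatorname{in}(v)+\operatorname{out}(v)$ minus its load.

Call $u$ *full* if its links are exactly one for each rule of one edge entering $v$, and one for each rule of one edge leaving $v$. Either requirement is dropped if $v$ has no such edge. We claim that
$$\operatorname{def}(u)\ge0,\qquad\text{and}\qquad \operatorname{def}(u)_4\ge R/2\ \text{ unless }u\text{ is full}.\tag{2}$$

The type of a neighbour determines the edge, so the links of $u$ come from at most two edges. If they come from two entering edges, (1) gives $\operatorname{def}(u)\ge\operatorname{in}(v)$. If they come from two leaving edges, it gives $\operatorname{def}(u)\ge\operatorname{out}(v)$. Otherwise the load is a subsum of the terms that define $\operatorname{in}(v)+\operatorname{out}(v)$, and it is the whole sum only if $u$ is full. Every such term has fourth entry at least $R/2$. This proves (2).

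By the definition of regret, the value equals
$$\kappa\sum_{u\text{ of type }\omega}q_4(u)\;-\;\sum_{\text{cells}}\langle\operatorname{def}(u),q(u)\rangle\;-\;\sum_{\text{links}}R_e\cdot\text{regret}.\tag{3}$$

*A walk with small loss.* Join two cells if they share a link with rule $\mathrm{keep}_4$ or $\mathrm{shrink}_4$. In this graph all degrees are at most two, and cells of type $\omega$ have degree at most one. A component therefore has at most two cells of type $\omega$.

The *loss* of a component is the sum of the terms subtracted in (3) for its cells and for the links with both ends in it. Since (3) is positive, some component contains a cell $u_0$ of type $\omega$ such that
$$\text{loss}<2\kappa\rho,\qquad\text{where }\rho=q_4(u_0)>0 .$$
This component is a path with end $u_0$. Call twice the regret of a link its *error*. The errors of the links within the component have a sum
$$\eta<4\kappa\rho/R\le\rho/8 .$$
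By (2), every cell of the component with $q_4\ge\rho/2$ is full, since otherwise the loss would be at least $R\rho/4>2\kappa\rho$.

Start from $u_0$, which is full. If $u_k$ is full and not of type $\alpha$, follow the $\mathrm{keep}_4$ or $\mathrm{shrink}_4$ link of its entering edge to a cell $u_{k+1}$. We never turn back, because $G$ has no pair of opposite edges. Lemma 4 shows that $q_4(u_{k+1})$ is at least $q_4(u_k)$ minus the error of this link. Hence $q_4(u_{k+1})\ge\rho-\eta\ge\rho/2$, and $u_{k+1}$ is full as well. The process must stop at a cell $u_\ell$ of type $\alpha$, and $\ell\ge2$.

For $0<k<\ell$, the full cell $u_k$ has exactly the neighbours $u_{k-1}$ and $u_{k+1}$, whose types differ. Consecutive cells of the path are therefore joined by links for *all* the rules of the corresponding edge.

Reversing the order, we obtain a directed walk from $\alpha$ to $\omega$ in $G$, with vectors $q^0,\dots,q^\ell$ whose entries are all at least $\rho/2$.

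*The walk is a computation.* Consider a link of the walk, with error $\varepsilon$. Each conclusion of Lemma 4 has the form $|a-b|\le\varepsilon$ or $a-b\le\varepsilon$, where $a$ is an entry of some $q^k$. Thus $a\ge\rho/2$ and $b\ge\rho/4$. The same conclusion then holds for $\ln a-\ln b$, with bound $4\varepsilon/\rho$. Over all links of the walk, these bounds have a sum of at most
$$4\eta/\rho<16\kappa/R\le(1-\delta)/2<\tfrac12\ln(1/\delta).$$

Put $\tilde c_h(k)=\log_{1/\delta}(q^k_{2h-1}/q^k_{2h})-1$. Let $c_h(k)$ be the number of $\mathrm{inc}_h$ operations minus the number of $\mathrm{dec}_h$ operations among the first $k$ edges. The tests on the first edge, together with the keep and shrink rules, give
$$|\tilde c_h(k)-c_h(k)|<\tfrac12\qquad\text{for all }k .$$

If edge $k+1$ carries $\mathrm{test}_h$, then $|\tilde c_h(k)|<\frac12$, so the integer $c_h(k)$ is zero. If edge $k+1$ is plain, the last claim of Lemma 4 gives $\tilde c_h(k)>-\frac12$, so $c_h(k)\ge0$. Every decrement is followed by a plain edge. Thus all zero tests are correct and no counter becomes negative. The instructions on the walk form a halting computation. ∎

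## 4 Reduction to the feasibility problem

We now build a task system whose scenarios behave like diagrams. *Clock tasks* make processors scarce during short intervals, called sites. *Class tasks* fill part of a site. The higher the class of a site, the more of it is filled, and the farther it must be from other sites of at least that class. Sites of the highest class serve as separators, and the other positive classes represent the nodes of $G$.

A job of a *link task* is short of processors only if its window contains enough filled time. That much filled time fits into the window only when the window covers two sites that represent the ends of its edge.

### 4.1 The task system

Number the nodes of $G$ from $1$ to $J$. For $0\le i\le J$, let $a_i=i+(2J+1)i^2$. The sum $a_i+a_j$ determines $i+j$ and $i^2+j^2$, and hence the unordered pair $\{i,j\}$. Put
$$B=32a_J,\qquad P=50Ba_J,$$
$$b_i=8a_i,\quad P_i=P+5Ba_i\quad(0\le i\le J),\qquad b_{J+1}=B,\quad P_{J+1}=2P .$$
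Thus $B=4b_J\le P/50$, and $P\le P_i\le1.1P$ for $i\le J$.

For $1\le i\le J$, the last four unit intervals of $[b_{i-1},b_i)$ are
$$Q_{i,w}=[\,b_i-5+w,\ b_i-4+w\,),\qquad 1\le w\le4 .$$
Let $f_i$ be the function equal to $\operatorname{cap}(i)_w$ on $Q_{i,w}$ and to zero elsewhere. Put $f_0=f_{J+1}=0$.

**Link tasks.** For each edge $e=(i,j)$ and each of its rules, with pattern $(x,y)$, there are $R_e$ identical tasks with
$$D=T=2P_i+2P_j+B,\qquad C=\gamma(\kappa)(D-3B-b_i-b_j)+\operatorname{work}(x,y).$$
Let $N_L$ be the total number of link tasks. Let $A$ be the largest entry of any capacity, and put $N=BN_L+2A$.

**Class tasks.** For $1\le i\le J+1$ there are $N$ tasks of *class* $i$, all with period $P_i$. Each is specified by its deadline $D$ and a *template* $\xi:[0,D)\to[0,\kappa]$, and has $C=\int\gamma(\xi)$.

- If $i\le J$, then for each $w\in\{1,\dots,4\}$ there are $(\operatorname{cap}(i)_w-\operatorname{cap}(i)_{w-1})/\kappa$ *short* tasks with $D=b_i-5+w$, where $\operatorname{cap}(i)_0=0$. Their template is $0$ before $b_{i-1}$ and $\kappa$ from there on.
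- The remaining $M_i$ tasks are the *main* tasks of the class, with $D=b_i$. Their template is $f_{i-1}/M_i$ before $b_{i-1}$ and $\kappa$ from there on.

We have $M_i\ge BN_L+A$, so $f_{i-1}/M_i\le1$. Extend the templates by zero. Those of class $i$ add up to $f_{i-1}+\kappa N\mathbf 1_{[b_{i-1},b_i)}-f_i$. Therefore
$$\text{the templates of classes }1,\dots,i\text{ add up to }\ \kappa N\mathbf 1_{[0,b_i)}-f_i .\tag{4}$$

**Clock tasks.** There are $N_C=N_L+(J+1)N$ identical tasks with $D=B$, $T=P$ and $C=\gamma(\kappa)B$.

The number of processors is $m=\kappa(N_C+N)$.

Every task satisfies $D\le T$ and $0<C\le\gamma(\kappa)D$. The values $C$ are rational. Multiplying all $C$, $D$ and $T$ by a common denominator makes them integers. This only changes the unit of time, and it keeps integer release times integer, so we analyze the unscaled system.

### 4.2 From a computation to a missed deadline

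**Theorem 7.** If the machine halts, then some finite scenario with integer release times has no schedule.

*Proof.* A halting computation gives a walk $v_0=\alpha,\dots,v_\ell=\omega$ in $G$. Let
$$q^0=\delta^{J+1}\,(1,\ \delta,\ \delta^{\ell+2},\ \delta^{\ell+3}),$$
and obtain $q^{k+1}$ from $q^k$ by the keep and shrink equations of the edge $(v_k,v_{k+1})$. The test equations hold because the computation is correct. Moreover,
$$q^k_1\le\delta^{J+1}\qquad\text{and}\qquad q^k_{w+1}\le\delta q^k_w\quad(w=1,2,3).\tag{5}$$
For $w=1,3$ this says that the counters are nonnegative. For $w=2$ it follows from the choice of $q^0$.

*The scenario.* Put $\sigma_0=0$ and, for $0\le k\le\ell$,
$$\sigma_{2k+1}=\sigma_{2k}+P_{v_k},\qquad \sigma_{2k+2}=\sigma_{2k+1}+P_{v_k}.$$
Give $\sigma_{2k+1}$ the class $v_k$, and give the instants of even index the class $J+1$. At each instant of class $i$, release all clock tasks and all tasks of classes $1,\dots,i$. For $k<\ell$, release the link tasks of the edge $(v_k,v_{k+1})$ at $\sigma_{2k}$. Their window is $[\sigma_{2k},\sigma_{2k+4}+B)$.

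These releases respect the periods. Consecutive instants are at least $P$ apart, and at least $P_i$ apart if both have class at least $i$. Other pairs of instants are at least $2P$ apart. An edge recurs on the walk only after at least four steps, so the windows of a link task are disjoint.

*The price.* For an instant $\sigma$ of class $i$ and each $1\le g\le i$, put $p=\delta^g$ on $\sigma+[b_{g-1},b_g)$. As an exception, put $p=q^k_w$ on the slot $\sigma_{2k+1}+Q_{v_k,w}$. Everywhere else put $p=0$.

*The allocations.* Clock jobs use $\kappa$ processors throughout, and class jobs use their templates. A link job released at $\sigma_{2k}$, with pattern $(x,y)$, uses $x$ on the four slots priced by $q^k$ and $y$ on those priced by $q^{k+1}$. It uses $0$ at all other times of positive price, and $\kappa$ where the price is zero. Every job performs exactly its $C$ units of work.

Lemma 3 applies to all these allocations.

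- For a clock job, take $\theta=1$.
- For a job of class $g$, take $\theta=\delta^{g-1}$. Before offset $b_{g-1}$ the price is at least $\theta$, with equality wherever the template is positive. From that offset on, the price is at most $\delta\theta$.
- For a link job, take $\theta=q^k_w$ if its rule is $\mathrm{keep}_w$ or $\mathrm{shrink}_w$, and $\theta=q^k_{2h-1}$ if it is $\mathrm{test}_h$. The conditions on the eight slots follow from (5) and the equations of the edge. All other positive prices in the window are at least $\delta^{J+1}\ge\theta$.

Consider the times of positive price that follow an instant of class $i$. By (4), the clock and class jobs use $m-f_i$ processors there. The link jobs use $\operatorname{in}(v_k)+\operatorname{out}(v_k)$ on the slots priced by $q^k$, and nothing at the other times of positive price. The total is therefore $m$ wherever $p>0$, except on the slot priced by $q^\ell_4$, where it is $m+\kappa$.

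The excess is $\kappa q_4^\ell>0$, and Lemma 2(a) applies. ∎

### 4.3 From a missed deadline to a computation

**Theorem 8.** If some scenario, with arbitrary real release times, has no schedule, then the machine halts.

*Proof.* Take a finite scenario and a price $p$ as in Lemma 2(b). In four steps we extract a diagram of positive value.

We will use the following observation twice. Setting the price to zero on a set $Z$ lowers the total cost of the jobs of one task by at most $\kappa\int_Zp$. This holds because allocations are bounded by $\kappa$ and the windows of a task are disjoint.

*Step 1: sites.* The clock tasks all have the same windows $[\sigma,\sigma+B)$, which we call *sites*. The distance between two sites is the distance between their starts, and it is at least $P$.

There are $N_C$ other tasks, and $m\ge\kappa N_C$. By the observation, setting $p$ to zero outside the sites does not decrease the excess, so we do this. The clock jobs cost at most $\kappa N_C\int p$ in total. Hence
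$$\sum_{\text{link jobs}}\operatorname{cost}_p\;>\;\kappa N\int p-\sum_{\text{class jobs}}\operatorname{cost}_p .\tag{6}$$

*Step 2: classes.* A class task *visits* a site if one of its windows meets the site. The release time is then at distance less than $B$ from the start of the site. Since $P>2B$, a class job meets at most one site, and a class task visits a site with at most one job. Class jobs that meet no site cost nothing.

The *class* of a site is the largest $i\in\{0,\dots,J+1\}$ such that the main tasks of all classes $1,\dots,i$ visit it. The periods imply that
$$\text{two sites of class at least }i\text{ are at distance at least }P_i-2B.\tag{7}$$
Sites of class $J+1$ are called *posts*, and sites of classes $1,\dots,J$ are called *cells*.

Fix a site of class $i$. Rearrange its time in order of nonincreasing price, which identifies the site with $[0,B)$. Let $p^*$ be the resulting nonincreasing price on $[0,B)$.

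A visiting job with template $\xi$ costs at most $\int\xi p^*$. To see this, sort its own window by nonincreasing price and apply $\xi$ in that order. The sorted prices of the window are pointwise at most $p^*$, since $p$ vanishes on the part of the window outside the site.

By (4), the templates of all class tasks add up to $\kappa N$ on $[0,B)$. If $i\le J$, the main tasks of class $i+1$ do not visit the site. The site therefore contributes to the right-hand side of (6) at least
$$\int f_i\,p^*+\kappa M_{i+1}\int_{b_i}^{b_{i+1}}p^*\ \ge\ \int f_i\,p^*+\kappa N_L\int_{b_i}^{B}p^* .\tag{8}$$
The inequality uses $M_{i+1}\ge BN_L$ and $\int_{b_i}^Bp^*\le B\int_{b_i}^{b_i+1}p^*$. For a post, the contribution is nonnegative and the right-hand side of (8) is zero, so that lower bound holds as well.

The *core* of the site is the part identified with $[0,b_i)$. Let $p'$ equal $p$ on the cores and zero elsewhere. By the observation, passing from $p$ to $p'$ lowers the total cost of the link jobs by at most the sum, over all sites, of the last term of (8).

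Give a cell $u$ of class $i$ the type $i$ and the nonincreasing vector $q_w(u)=\int_{Q_{i,w}}p^*$. From (6) and (8) we obtain
$$\sum_{\text{link jobs}}\operatorname{cost}_{p'}\;>\;\sum_{\text{cells }u}\langle\operatorname{cap}(\operatorname{type}u),q(u)\rangle .\tag{9}$$

*Step 3: the position of a link job.* Consider a link job of the edge $(i,j)$, with window $W$ of length $D$. Call it *active* if the cores occupy more than $3B+b_i+b_j-8$ time units of $W$. A job that is not active can be completed outside the cores, since $\operatorname{work}(x,y)\le8\gamma(\kappa)$. Its cost under $p'$ is zero.

We claim that the window of an active job meets exactly five sites, in the order post, cell, post, cell, post, and that the two cells have the types $i$ and $j$ in some order.

Any two sites meeting $W$ are at distance less than
$$D+B\le4.4P+2B<5P-4B .$$
So $W$ meets at most five sites. At least three of them are posts, since otherwise their cores have total length at most $2B+3b_J<3B$.

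By (7), posts are at least $2P-2B$ apart. Hence $W$ meets exactly three posts. The outer two are at least $4P-4B$ apart, so $W$ meets no site before the first or after the last. Each of the two gaps between consecutive posts is shorter than $3P$, and so contains at most one site.

Let $k$ and $l$ be the classes of the sites in the two gaps, taking $0$ for an empty gap. By (7), the two distances between consecutive posts are at least $2P_k-4B$ and $2P_l-4B$. Therefore
$$2P_k+2P_l-8B<2P_i+2P_j+2B,$$
which gives $a_k+a_l<a_i+a_j+1$. Since the job is active, we also have
$$3B+b_k+b_l>3B+b_i+b_j-8,$$
which gives $a_k+a_l>a_i+a_j-1$. Thus $a_k+a_l=a_i+a_j$, and $\{k,l\}=\{i,j\}$. This proves the claim.

*Step 4: the diagram.* Declare two cells to be neighbours if exactly one site lies between them. For each edge $e$ and each of its rules, the $R_e$ identical link tasks have the same windows. Create one link for each of these windows whose jobs are active, joining the two cells found in Step 3.

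Both cells lie inside that window, and the windows of a task are disjoint. A cell therefore belongs to at most one link for each edge and rule, and we have a diagram.

An active job costs, under $p'$, at most the cost of its link. Indeed, take any $(\tilde x,\tilde y)$ with the same work as the pattern. Use $\tilde x_w$ on the part of the cell of type $i$ identified with $Q_{i,w}$, and $\tilde y_w$ on the corresponding part of the cell of type $j$. Use $0$ on the rest of the cores. Use $\kappa$ outside the cores, where the window has at least $D-3B-b_i-b_j$ time units. This is an allocation, and its cost is $\langle\tilde x,q(u)\rangle+\langle\tilde y,q(u')\rangle$, where $u$ and $u'$ are the two cells.

By (9), the diagram has positive value. By Theorem 6, the machine halts. ∎

### 4.4 Undecidability

The task system can be computed from the machine, so Theorems 7 and 8 give our main result.

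**Theorem 9.** Fix a profile $\gamma$ of width at least 2. It is undecidable, given $m$ and a constrained-deadline sporadic system whose tasks all have profile $\gamma$, whether the system is feasible on $m$ identical processors. This holds both for real and for integer release times.

Combining this with the results of [4] quoted in Section 1.2 classifies all profiles.

**Corollary 10.** For a fixed profile and integer release times, the feasibility of constrained-deadline sporadic systems on identical processors is decidable if and only if the profile has width 1.

The linear-time test of [5] concerns a fixed number of processors. With constrained deadlines, it does not help to fix the number of tasks as well.

**Corollary 11.** There are constants $n$ and $m$ such that feasibility is undecidable for $n$ constrained-deadline sporadic tasks on $m$ processors, with real or with integer release times. The tasks use at most two profiles, both of width 2, one of which is part of the input.

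*Proof.* Take $\kappa=2$, $\delta=\frac12$, and the fixed machine of Section 2.2 with input $c$. Change only the link tasks of the rule $\mathrm{test}_1$ on the edge leaving $\alpha$. Give them the profile of width 2 with second slope $\delta^{c+1}$, and use that profile to compute their $C$ and the cost of their rule. The pattern is unchanged, so the numbers of tasks and processors do not depend on $c$.

The proof of Lemma 2 does not require a common profile. Lemmas 3 and 4 hold for the modified tasks with $\delta^{c+1}$ in place of $\delta$, and their equation becomes $q_2=\delta^{c+1}q_1$.

The logarithmic error bounds in Theorem 6 do not depend on the coefficient of an equation. That proof therefore applies with the first counter starting at $c$. Theorem 8 is unchanged. In Theorem 7, start from
$$q^0=\delta^{J+1}(1,\ \delta^{c+1},\ \delta^{c+\ell+2},\ \delta^{c+\ell+3}).$$
The system is thus infeasible exactly when the machine halts from $(c,0)$. ∎

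Exact tests often rest on a *feasibility interval*: a bound $L$ such that only scenarios with releases in $[0,L]$ need to be examined.

**Corollary 12.** For the systems of Theorem 9 or Corollary 11, there is no computable bound $L$, as a function of the system and $m$, such that every infeasible system has an unschedulable scenario with all releases in $[0,L]$.

*Proof.* It suffices to decide, given $L$, whether all such scenarios have schedules. There are finitely many choices for the number of jobs of each task and for the order of the releases and deadlines. Fix one choice, and let $I$ range over the intervals between consecutive events.

A schedule exists exactly when there are amounts $z_{j,I}\in[0,\kappa|I|]$, for $I$ in the window of job $j$, with
$$\sum_jz_{j,I}\le m|I|\qquad\text{and}\qquad\sum_I|I|\,\gamma(z_{j,I}/|I|)\ge C_j .$$
Each term of the last sum is a minimum of rational linear forms in $z_{j,I}$ and $|I|$. For integer release times we thus have finitely many linear programs. For real release times we have a sentence of linear real arithmetic, which is decidable. ∎

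## 5 Discussions

### 5.1 Exact vs. approximate feasibility

The undecidability concerns the exact boundary of feasibility. Any margin in speed restores a feasibility interval, by the shifting technique of [13].

**Theorem 13.** Let $\Delta$ be the largest relative deadline, and let $K\ge2$ be an integer. If every scenario with releases in $[0,K\Delta]$ has a schedule, then the system is feasible when all rates are multiplied by $K/(K-1)$.

*Proof.* Take any scenario. For each $o\in\{0,\dots,K-1\}$, cut time at the instants $(o+lK)\Delta$, $l\in\mathbb Z$, and discard the jobs whose windows contain a cut in their interior. The remaining jobs fall into independent blocks, each of which has a schedule by assumption.

Each job is discarded for at most one value of $o$. Average the $K$ schedules. By concavity, each job receives at least a fraction $(K-1)/K$ of its work. The wrap-around rule turns the average into a schedule at the higher rates. ∎

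Together with the proof of Corollary 12, this shows that the least speed at which a system is feasible can be computed to any precision. By Theorem 9, one cannot decide whether that speed is at most 1.

### 5.2 Limits and future work

Our proof uses price ratios that are unbounded within a single window. This is possible because a job gains nothing from more than $\kappa$ processors, however cheap they are. We do not know whether feasibility is decidable when every speedup increases strictly up to $m$, as assumed in [5].

The result also needs preemptions at arbitrary instants. If both releases and preemptions are confined to integer times, the remaining work of a job takes finitely many values, and the finite-state method of [4] applies.

Feasibility allows the schedule to depend on the whole scenario. With constrained deadlines this differs from the existence of a successful on-line scheduler, already for sequential jobs [10]. Whether the on-line question is decidable for profiles of width at least 2 remains open. Finally, we have not tried to reduce the constants of Corollary 11, and we do not know the smallest number of processors for which it holds.

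## References

[1] S. Baruah, A. Mok, L. Rosier, Preemptively scheduling hard-real-time sporadic tasks on one processor, Proceedings of the 11th IEEE Real-Time Systems Symposium (1990) 182–190.

[2] S. Baruah, K. Pruhs, Open problems in real-time scheduling, Journal of Scheduling 13 (2010).

[3] U. Boker, G. Hefetz, On the comparison of discounted-sum automata with multiple discount factors, Proceedings of FoSSaCS (2023).

[4] V. Bonifaci, A. Marchetti-Spaccamela, Feasibility analysis of sporadic real-time multiprocessor task systems, Algorithmica 63 (2012). Theorem numbers refer to arXiv:1004.2033.

[5] S. Collette, L. Cucu, J. Goossens, Integrating job parallelism in real-time scheduling theory, Information Processing Letters 106 (2008). We use the extended version, arXiv:0805.3237.

[6] L. Daviaud, M. Jurdziński, R. Lazić, F. Mazowiecki, G. A. Pérez, J. Worrell, When is containment decidable for probabilistic automata?, Proceedings of ICALP (2018).

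[7] P. Ekberg, W. Yi, Uniprocessor feasibility of sporadic tasks with constrained deadlines is strongly coNP-complete, Proceedings of ECRTS (2015).

[8] P. Erdős, P. Turán, On a problem of Sidon in additive number theory, and on some related problems, Journal of the London Mathematical Society 16 (1941).

[9] E. Fersman, P. Krčál, P. Pettersson, W. Yi, Task automata: Schedulability, decidability and undecidability, Information and Computation 205 (2007).

[10] N. Fisher, J. Goossens, S. Baruah, Optimal online multiprocessor scheduling of sporadic real-time tasks is impossible, Real-Time Systems 45 (2010).

[11] N. Fisher, J. Goossens, P. M. Hettiarachchi, A. Paolillo, Energy minimization for parallel real-time systems with malleable jobs and homogeneous frequencies, arXiv:1302.1747 (2013).

[12] T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya, What's decidable about hybrid automata?, Journal of Computer and System Sciences 57 (1998).

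[13] D. S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, Journal of the ACM 32 (1985).

[14] R. McNaughton, Scheduling with deadlines and loss functions, Management Science 6 (1959).

[15] M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[16] M. Stigge, W. Yi, Graph-based models for real-time workload: A survey, Real-Time Systems 51 (2015).
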